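# WEALTH AS MEMORY: SHARP LIMITS OF FEEDBACK PORTFOLIO POLICIES WITH HIDDEN FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study feedback portfolio policies when the observed features do not determine the stochastic factors. The guarantees of factor learning portfolio optimization (FaLPO) exclude this case. We work with long-only trading at finitely many dates and power utility with risk aversion below one, and prove two results. (i) In any market whose prices almost surely move in each period, smooth functions of current time, prices, features and wealth approximate every history-dependent strategy. They do so by storing the history in the wealth. (ii) In nondegenerate Gaussian markets with $d$ assets, hidden factors and uninformative features, including Kim–Omberg markets, we determine the cost of this storage. Following the optimal portfolio to accuracy $\varepsilon$, with a fixed probability close to one, takes a Lipschitz constant $\exp(\Theta(\varepsilon^{-2d}))$. If the policy also sees $r\ge1$ lagged prices, it takes $\exp(\Theta(\varepsilon^{-d/r}))$. Both rates hold for a fixed horizon that exceeds the number of lags by at least six. In these markets, the utility gap of the best $L$-Lipschitz policy lies between two powers of $1/\log L$. The proofs connect self-financing trading to Kakeya and Nikodym sets.

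## 1 INTRODUCTION

Portfolio policies learned by gradient methods usually take the form $\pi(t,S_t,Z_t,Y_t)$, with time, prices, wealth and features as inputs. Geng et al. (2025) propose FaLPO, which restricts such policies to a form derived from a continuous-time factor model. They show that it approaches the best admissible strategy as the trading interval shrinks (their Theorem 4.1), and they give a finite-sample bound (their Theorem 4.2). Both results assume that the factors are a function of the current features, $X_t=\phi(Y_t)$. The authors list this dependence on good features as a limitation.

We ask how far such guarantees can go without that assumption. Existing work suggests two remedies. Continuous-time finance filters the hidden factor and gives the filter to the policy as an extra state. Reinforcement learning supplies a window of past observations and accepts a truncation error. Both suggest that a policy with neither a filter nor a growing window must lose a fixed amount of utility.

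This is false, because the policy controls one of its own inputs. By perturbing its holdings slightly, it can write a message into its next wealth. The task is harder than writing digits into a register. Self-financing forbids any direct adjustment of wealth, and the perturbation is multiplied by a random price change that the next decision rule does not see. A Nikodym set overcomes both obstacles, and the known limit on how small such sets can be also limits the length of the message.

Our results concern long-only strategies and power utility with risk aversion in $(0,1)$.

- **No gap (Theorem 4.1).** If prices almost surely move in each period, smooth memoryless policies attain the optimal value as a supremum. No factor model, Markov property or small trading interval is needed.
- **The exact cost (Theorem 4.2).** In the hidden-factor markets of Assumption 2.1, with at least $r+6$ periods, tracking the optimal portfolio within $\varepsilon$ with high probability takes $\log L\asymp\varepsilon^{-2d}$ when $r=0$, and $\log L\asymp\varepsilon^{-d/r}$ with $r\geq1$ lagged prices.
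- **No polynomial rate (Corollary 4.3).** In the same markets, every $L$-Lipschitz memoryless policy loses at least $c(\log L)^{-1/d}$ in utility, however it is trained.

Related literature is in Appendix A and proofs are in Appendices B–E.

## 2 BACKGROUND

### 2.1 PORTFOLIO OPTIMIZATION

**Problem Formulation** Fix a trading interval $\Delta t$ and index the dates by $m=0,\dots,M$. There are $d$ assets with prices $S_m\in(0,\infty)^d$, cash with zero interest, and features $Y_m\in\mathbb R^{d_Y}$. Products, quotients, logarithms and exponentials of vectors are componentwise. A *strategy* is a sequence of weights $\pi_0,\dots,\pi_{M-1}$, adapted to $(S,Y)$, with values in
$$\mathcal P=\{p\in\mathbb R^d: p\ge0,\ p^0:=1-\textstyle\sum_i p^i\ge0\}.$$
When gross returns have full conditional support, as in the Kim–Omberg model, these are exactly the strategies that keep wealth positive. Wealth starts from $z_0>0$ and follows
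$$Z_{m+1}=Z_m+h_m\cdot(S_{m+1}-S_m),\qquad h_m=Z_m\pi_m/S_m .$$
Let $U(z)=z^{1-\gamma}/(1-\gamma)$ with $0<\gamma<1$, the range of power utilities covered by the theory of Geng et al. Put $V(\pi)=\mathbb E\,U(Z_M)$ and $V^*_{\Delta t}=\sup_\pi V(\pi)$.

**Feedback Policies** A *policy with look-back $r$* is a sequence of measurable $\mathcal P$-valued maps $f_m$. It generates the strategy
$$\pi^f_m=f_m\big(Z_m,(S_j,Y_j)_{\max(m-r,0)\le j\le m}\big).$$
It is *memoryless* if $r=0$. This is the input structure of the deep policy gradient baseline of Geng et al., and it contains FaLPO's. We write $\mathcal F_r(L)$ for the policies whose maps are $L$-Lipschitz in the Euclidean norm.

### 2.2 HIDDEN FACTOR MODELS

When a Gaussian factor is unobserved, returns are described by its Kalman filter $x_m$.

**ASSUMPTION 2.1** The log returns $R_{m+1}=\log S_{m+1}-\log S_m$ satisfy
$$R_{m+1}=x_m+\xi_{m+1},\qquad x_{m+1}=k+Kx_m+BR_{m+1}.\tag{1}$$
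Here $S_0$, $x_0$ and $k$ are deterministic, the $\xi_m$ are i.i.d. $N(0,\Sigma)$, and the $d\times d$ matrices $\Sigma$, $B$, $K$ and $I-K$ are invertible. The process $Y$ is independent of $S$.

Under this assumption the optimal strategy is unique and has the form $\pi_m^*=P_m(x_m)$ (Lemma D.1).

## 3 WEALTH AS MEMORY

The construction has two components: a small set containing many lines, and a random code built from its translates.

### 3.1 PORTFOLIOS AS HYPERPLANES

The position at date $m$ defines an affine function $\ell_m(s)=Z_m+h_m\cdot(s-S_m)$. Self-financing says that
$$\ell_{m-1}(S_m)=Z_m=\ell_m(S_m).\tag{2}$$
The investor therefore chooses a hyperplane through the current state $(S_m,Z_m)$, and the next state is a random point on it. To send a message, the investor chooses a hyperplane that lies mostly inside a small set reserved for that message. The next lemma supplies such sets.

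**LEMMA 3.1** For each integer $N\ge1$ there are a measurable slope function $a:[-1,1]\times\mathbb R\to[-9,9]$, 1-periodic in its second argument, and 1-periodic sets $E_t\subset\mathbb R$ with the following properties.

1. For all $t_0,u,t$, the set $E_t$ contains the $2^{-N}$-neighborhood of $u+a(t_0,u)(t-t_0)$.
2. For $|t|\ge4$, $\operatorname{Leb}(E_t\cap[0,1])\le C|t|/N$, with $C$ absolute.
3. Call $(t_0,u)$ *regular* if $a$ is unchanged when each argument moves by at most $4^{-N}$. For each $t_0$, the irregular $u\in[0,1]$ have measure at most $20\cdot2^{-N}$.

### 3.2 SIMULATING A FINITE MEMORY

A *controller* consists of a finite set $\mathcal M$, an initial state $q_{-1}\in\mathcal M$, a measurable partition of price–feature space into countably many cells, and update rules
$$\big(q_{m-1},\ \text{cell of }(S_m,Y_m)\big)\longmapsto(q_m,p_m)\in\mathcal M\times\mathcal P .$$
Given a unit vector $\mathbf e$ and numbers $D\ge2$ and $0<\rho\le1$, let $G$ be the event that, at all dates,

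- every price lies in $[1/D,D]$;
- $|\mathbf e\cdot(S_{m+1}-S_m)|\ge1/D$;
- the ball of radius $\rho$ about $(S_m,Y_m)$ meets only one cell.

**PROPOSITION 3.2** For every market, controller, $\varepsilon\in(0,1)$, integer $N\ge1$ and $0\le r\le M$, there is $f\in\mathcal F_r(L)$ with $\log L\le C\big(N+\log\frac D{\varepsilon\rho}\big)$ and
$$\mathbb P\Big(G\cap\big\{\max_m|\pi_m^f-p_m|>\varepsilon\big\}\Big)\le D^C|\mathcal M|\times\begin{cases}\varepsilon^{-d}N^{-1},&r=0,\\ N^{-r},&r\ge1.\end{cases}\tag{3}$$
The constant $C$ depends only on $d$, $M$ and $z_0$.

A memoryless policy needs a separate set for each of about $\varepsilon^{-d}$ approximate share vectors, which explains the first line of (3). With lagged prices it can divide out the gross return, and each of the last $r$ trades contributes a factor $1/N$.

### 3.3 EXAMPLE: THE KIM–OMBERG MODEL

Consider the running example of Geng et al., with independent coordinates:
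$$dS^i_t/S^i_t=X^i_t\,dt+\sigma\,dW^i_t,\qquad dX^i_t=\mu(\omega-X_t^i)\,dt+v\,dW_t^{d+i},\qquad \sigma,\mu,v>0 .$$
Suppose that $X$ is unobserved and the features are independent of the prices. Let the $X_0^i$ be i.i.d. Gaussian, independent of $W$, with the steady-state variance of the filter.

**LEMMA 3.3** For given $\mu$ and $\Delta t$, this market satisfies Assumption 2.1 for all but one value of $v/\sigma$.

The filter here has $d$ coordinates, so accuracy $\varepsilon$ calls for about $\varepsilon^{-d}$ memory states. Inserting this count in (3) gives the exponents below.

## 4 THEORY

We first allow policies of unrestricted steepness, and then quantify the steepness that is needed.

### 4.1 ASYMPTOTIC ANALYSIS

**THEOREM 4.1** Suppose only that $\mathbb P(S_{m+1}=S_m)=0$ for all $m<M$. For every strategy $\pi$ and every $\varepsilon>0$, some smooth memoryless policy $f$ satisfies
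$$\mathbb P\big(\max_m|\pi^f_m-\pi_m|>\varepsilon\big)\le\varepsilon .$$
Moreover, the supremum of $V(\pi^f)$ over smooth memoryless policies equals $V^*_{\Delta t}$.

The hypothesis cannot simply be dropped. If $S_1=S_0$, then $Z_1=z_0$, and a signal seen only at date $0$ is lost. The proof, in Appendix C, also applies to any class of $\mathcal P$-valued networks that approximates continuous maps locally uniformly.

### 4.2 NON-ASYMPTOTIC ANALYSIS

Say that $f$ *$(\varepsilon,\eta)$-tracks* if $\mathbb P(\max_m|\pi^f_m-\pi^*_m|>\varepsilon)\le\eta$. Define
$$\alpha_0=2d,\qquad \alpha_r=d/r\quad(r\ge1).$$

**THEOREM 4.2** Let Assumption 2.1 hold and let $M\ge r+6$. There are positive constants $c,C,\varepsilon_0,\eta_0$, depending only on the market, $\gamma$, $z_0$ and $M$, with the following properties.

1. Suppose that $\varepsilon\le\varepsilon_0$, that a policy with look-back $r$ $(\varepsilon,\eta_0)$-tracks, and that its last map $f_{M-1}$ is $L$-Lipschitz in wealth. Then $L\ge\exp(c\,\varepsilon^{-\alpha_r})$.
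2. For all $\varepsilon,\eta\in(0,\frac12]$, some $f\in\mathcal F_r(L)$ with $L\le\exp(\eta^{-C}\varepsilon^{-\alpha_r})$ $(\varepsilon,\eta)$-tracks.

For each fixed small $\eta$, the two bounds on $\log L$ agree up to a constant factor. The lower bound requires no regularity of the earlier maps.

**COROLLARY 4.3** Under the same hypotheses there are $c,c',C>0$ such that, for all $L\ge2$,
$$c\,(\log L)^{-2/\alpha_r}\ \le\ V^*_{\Delta t}-\sup_{f\in\mathcal F_r(L)}V(\pi^f)\ \le\ C\,(\log L)^{-c'}.$$
The lower bound holds for every policy with look-back $r$ whose last map is $L$-Lipschitz in wealth.

The corollary has two implications in these markets. First, a policy that ignores wealth loses a fixed amount. This includes FaLPO's power-utility form $k_1(t)\phi(Y_t)+k_2(t)$, for every admissible choice of $\phi$, even with $r$ lagged prices among the features. Second, a memoryless network of depth $J$, with 1-Lipschitz nonlinearities and layer norms at most $A\ge2$, loses at least $c(J\log A)^{-1/d}$. For fixed depth and weights growing polynomially in the number of iterations, the gap therefore cannot decay polynomially in that number.

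## 5 EPILOGUE

**Conclusion** Feedback policies can approach the optimal value without informative features. In hidden-factor Gaussian markets this takes an exponentially large Lipschitz constant, whose exponent we have found for every look-back. The cost is specific to using wealth as the memory. If the previous weights are also an input, a Lipschitz constant $O(\varepsilon^{-2})$ suffices for fixed $\eta$ (Remark E.4).

**Limitations** The tracking bounds match, but we have not determined the exact power of $\log L$ in Corollary 4.3. The constants depend on $\Delta t$ and $M$, and we make no claim about a joint limit with $\Delta t\to0$. The upper bounds assume frictionless trading, and they do not show that gradient methods find the policies.

# APPENDIX

## A RELATED LITERATURE

**Continuous-Time Finance** Kim & Omberg (1996) solve the investment problem with an observed mean-reverting factor. Brendle (2006) treats an unobserved one by adding the filter to the state. Geng et al. (2025) recover the factor from current features. In our hidden-factor setting the policy receives neither the factor nor its filter.

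**Partially Observed Control** Memoryless policies can be far from optimal in general (Singh et al., 1994). Kara & Yüksel (2022) show that, under filter stability, finite-window policies become near-optimal as the window grows. Kutay et al. (2026) give lower bounds for controllers with a given number of memory bits. We fix the window and provide no separate memory. The idea of signalling through a controlled state goes back to Witsenhausen (1968), and Peshkin et al. (1999) study policies that write to their environment. We know of no earlier universality theorem or sharp precision bound for signalling through self-financing wealth.

**Kakeya and Nikodym Sets** Null sets containing a punctured line through almost every point go back to Nikodym (1927); see Falconer (1986) for hyperplanes. Lemma 3.1 adapts the digit constructions of Sawyer (1987) and Keich (1999), with weights chosen so that the lines cover a whole strip. Our lower bound uses the pair-counting method of Córdoba (1977). The logarithm in these results is classical. What we add is the reduction from trading, the count in Lemma E.2, and the matching accumulation over $r$ periods. Choosing translates at random is the usual random-coding argument.

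## B PROOFS FOR SECTION 3

### B.1 PROOF OF LEMMA 3.1

For $1\le j\le N$ and $b\in\{0,1\}^N$, put
$$\nu_j=\frac jN-\frac12,\qquad \psi_j(t)=6\cdot2^{-j}e^{2\nu_j}(1-t\nu_j),\qquad F_b=\sum_jb_j\psi_j .$$
Each $F_b$ is affine, with slope at most $3e<9$ in absolute value. For $|t_0|\le1$, the function $\nu\mapsto e^{2\nu}(1-t_0\nu)$ is positive and nondecreasing on $[-\frac12,\frac12]$. Hence, at $t_0$,
$$2\psi_1>1,\qquad \psi_j\le2\psi_{j+1},\qquad\psi_N<25\cdot2^{-N}.$$

Expand $u-\lfloor u\rfloor$ greedily: at step $j$, subtract $\psi_j(t_0)$ and set $b_j=1$ if the remainder stays nonnegative; otherwise set $b_j=0$. By induction, the remainder after step $j$ is below $\psi_j(t_0)$. Let $a(t_0,u)$ be the slope of the resulting $F_b$. Let $E_t$ be the closed $26\cdot2^{-N}$-neighborhood of $\bigcup_b(\mathbb Z+F_b(t))$. The line in Property 1 equals $\lfloor u\rfloor+F_b(t)$ plus the last remainder, which proves that property.

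For $|t|\ge4$, put $i=\lfloor N/2+N/t\rfloor\in[0,3N/4]$. For $j>i$ we have $|\psi_j(t)|\le6e\,2^{-j}|t|(j-i)/N$. Grouping words by their first $i$ digits covers $E_t$ modulo 1 by $2^i$ intervals of length $C(2^{-i}|t|/N+2^{-N})$. Since $2^{i-N}\le2^{-N/4}\le C/N$, Property 2 follows.

The greedy word is determined by comparisons of $u$ with points of $\bigcup_b(\mathbb Z+F_b(t_0))$. If $u$ is farther than $10\cdot4^{-N}$ from this set, no comparison changes under the allowed perturbations. This gives Property 3. ∎

### B.2 PROOF OF PROPOSITION 3.2

Write $A\lesssim A'$ for $A\le D^CA'$. Let $p^\circ$ be the barycenter of $\mathcal P$, and put $\bar p_m=(1-\frac\varepsilon4)p_m+\frac\varepsilon4p^\circ$. On $G$, every strategy has $D^{-C}\le Z_m\le D^C$. We can therefore fix $\kappa=\varepsilon D^{-C}$ such that any share vector within $(\sqrt d+9)\kappa$ of $Z_m\bar p_m/S_m$ gives weights that lie in $\mathcal P$ and are within $\varepsilon$ of $p_m$.

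**Reduction** We will define on $G$ a randomized auxiliary strategy with such share vectors, and a set of *good* outcomes, with two properties.

(a) The probability of the outcomes in $G$ that are not good, averaged over the randomization, obeys the bound in (3).

(b) There is $\delta\le\rho$, with $\log(1/\delta)\le C(N+\log\frac D{\varepsilon\rho})$, such that the following holds for each fixed randomization. If two good outcomes have policy inputs at distance $\delta'\le\delta$ at some date, their weights at that date are at distance $\lesssim\delta'$.

These properties suffice. By (a), fix a randomization for which the bound holds. Since $\mathcal P$ is bounded, (b) shows that on good outcomes the weights are a well-defined function of the inputs, with Lipschitz constant $\lesssim1/\delta$. Extend each coordinate to a Lipschitz function on the whole space and project onto $\mathcal P$. By induction over dates, the resulting policy reproduces the auxiliary strategy on every good outcome.

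**The Case $r=0$** Let $\tau=1/(5D)$. At date $m$, round $\mathbf e\cdot S_m$ to a point $\bar s_m$ of a grid of mesh $\tau$. Round $Z_m\bar p_m/S_m$ to a point $\bar h_m$ of a grid of mesh $\kappa$. The grids have independent uniform shifts at each date.

Call $\lambda_m=(q_m,\bar s_m,\bar h_m)$ the *label*. With grid points indexed by integers, labels range over a deterministic set of size $\lesssim|\mathcal M|\varepsilon^{-d}$. For each date and label $\lambda=(q,\bar s,\bar h)$, draw an independent uniform offset $o_{m,\lambda}\in[0,1]$. Define coordinates
$$t_{m,\lambda}(s)=\frac{\mathbf e\cdot s-\bar s}{\tau},\qquad u_{m,\lambda}(s,z)=\frac{z-\bar h\cdot s}{\kappa\tau}+o_{m,\lambda}.$$
Let $(t_0,u)$ be the coordinates of $(S_m,Z_m)$ for the label $\lambda_m$, so that $|t_0|\le\frac12$. The auxiliary strategy holds
$$h_m=\bar h_m+\kappa\,a(t_0,u)\,\mathbf e .$$
In the same coordinates, the next state is
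$$\big(t,\ u+a(t_0,u)(t-t_0)\big)\quad\text{with }|t|\ge\tfrac92.\tag{4}$$

Call a date-$m$ label *plausible* if the coordinates $(t,u')$ it assigns to $(S_{m+1},Z_{m+1})$ satisfy $|t|\ge4$ and $u'\in E_t$. An outcome in $G$ is good if, at each date,

- no rounded coordinate is within $2^{-N}$ mesh lengths of a tie;
- $(t_0,u)$ is regular;
- no label other than $\lambda_m$ is plausible.

The first two conditions fail with probability at most $C2^{-N}$. For the third, condition on the market, the shifts, the earlier offsets and $o_{m,\lambda_m}$. This determines $Z_{m+1}$ and leaves the other date-$m$ offsets uniform. By Lemma 3.1, each other label is plausible with probability $\lesssim1/N$. A union bound gives (a).

For (b), take $\delta=4^{-N}\varepsilon\rho D^{-C_1}$ with $C_1$ large. Consider two good outcomes whose inputs at date $m$ are within $\delta$. If $m\ge1$, use the coordinates of the second outcome's label from date $m-1$. These coordinates have Lipschitz constant $\lesssim1/\varepsilon$. By (4) and Property 1 of Lemma 3.1, that label is plausible for the first outcome. The two labels are therefore equal.

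Thus the outcomes share $q_{m-1}$, as they also do when $m=0$. They lie in the same cell, so they share $(q_m,p_m)$. The margins from ties give them the same $\lambda_m$, and regularity gives them the same $h_m$. Since $\pi_m=h_mS_m/Z_m$, (b) follows.

**The Case $r\ge1$** Let $\tau=1/(5D^3)$ and $\kappa_m=\kappa\vartheta^m$, where $\vartheta=2^{-N}D^{-C_1}$. Draw independent uniform offsets $o_{m,q}$ for $q\in\mathcal M$. Put
$$u_m=\frac{Z_m}{\kappa_m\tau}+o_{m,q_m},\qquad a_m=a(0,u_m),\qquad h_m=\frac{Z_m\bar p_m}{S_m}+\kappa_ma_m\mathbf e .$$
Let $g_m=1+\bar p_m\cdot(S_{m+1}/S_m-1)\in[D^{-2},D^2]$ and $t_m=\mathbf e\cdot(S_{m+1}-S_m)/(\tau g_m)$. Then $5\le|t_m|\lesssim1$ and $Z_{m+1}=g_m(Z_m+\kappa_m\tau a_mt_m)$. Unrolling this recursion gives, for $m<n$,
$$\Big|\frac{Z_n}{\kappa_m\tau\,g_m\cdots g_{n-1}}+o_{m,q_m}-(u_m+a_mt_m)\Big|\lesssim\vartheta,\tag{5}$$
with an implied constant independent of $C_1$.

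Fix a date $n>r$. For a *candidate* $q'\in\mathcal M$, restart the controller from $q'$ at date $n-r-1$ and run it on the observed window. This gives $q'_m,g'_m,t'_m$ for $n-r\le m<n$. The candidate is *false* if $q'_{n-1}\ne q_{n-1}$. It is *plausible* if
$$\frac{Z_n}{\kappa_m\tau\,g'_m\cdots g'_{n-1}}+o_{m,q'_m}\in E_{t'_m}\qquad\text{for all }n-r\le m<n .$$
An outcome in $G$ is good if all $(0,u_m)$ are regular and no false candidate is ever plausible.

Two runs of the controller that meet stay together. A false candidate therefore has $q'_m\ne q_m$ at all $r$ dates. Given the market, its $r$ offsets are independent of one another and of $Z_n$. So it is plausible with probability $\lesssim N^{-r}$. Together with $2^{-N}\le CN^{-r}$, this proves (a).

For (b), take $\delta=4^{-N}\kappa_M\rho D^{-C_1}$. Two good outcomes with $\delta$-close inputs at date $n$ have the same cells throughout the window. If $n\le r$, they therefore share $q_{n-1}$.

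If $n>r$, use the second outcome's $q_{n-r-1}$ as a candidate for the first. It reproduces the second outcome's controller states. Replacing one set of inputs by the other changes $t_m$ and the first term of (5) by $\lesssim\delta/\kappa_m$. For large $C_1$, Property 1 of Lemma 3.1 shows that this candidate is plausible. It is therefore not false, and again the outcomes share $q_{n-1}$.

They then share $(q_n,p_n)$ and, by regularity, $a_n$. Since $\pi_n=\bar p_n+\kappa_na_n\mathbf eS_n/Z_n$, (b) follows. ∎

### B.3 PROOF OF LEMMA 3.3

It suffices to treat $d=1$. Let $A=e^{-\mu\Delta t}$. One filtering step sends the conditional variance $p$ of the factor continuously to a value in $[0,A^2p+v^2\Delta t]$. A fixed point therefore exists, and we use it as the initial variance. With $x_m=\mathbb E[R_{m+1}\mid S_0,\dots,S_m]$, the innovations $\xi_m$ are then i.i.d. $N(0,\Sigma)$ with $\Sigma>0$.

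Solving the SDE shows that $R_{m+1}-AR_m$ is a constant plus Wiener integrals over these two periods. It is thus independent of $S_0,\dots,S_{m-1}$. Its covariance with $R_m$ is
$$\varrho=\frac{v^2}{\mu^2}\int_0^{\Delta t}(e^{-\mu u}-A)(1-e^{-\mu u})\,du-A\sigma^2\Delta t .$$
Gaussian conditioning gives $x_m=k+AR_m+(\varrho/\Sigma)(R_m-x_{m-1})$. This is (1) with $K=-\varrho/\Sigma$ and $B=A-K$.

Now $B\Sigma=\operatorname{Cov}(R_{m+1},R_m\mid S_0,\dots,S_{m-1})>0$, because the factor has positive conditional autocovariance over these periods. Hence $B>0$ and $K<1$. Finally, $\varrho$ vanishes for exactly one value of $v/\sigma$. ∎

## C PROOF OF THEOREM 4.1

Choose refining finite partitions of price–feature space into boxes that generate the Borel sets and have null boundaries under the law of each $(S_m,Y_m)$. Let $p_m$ be the conditional expectation of $\pi_m$ given the cells visited up to date $m$. By martingale convergence, $p_m\to\pi_m$ almost surely as the partition is refined. For a fixed partition, $p_m$ is the output of a controller that remembers the visited cells.

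By Fubini's theorem, some unit vector $\mathbf e$ has $\mathbf e\cdot(S_{m+1}-S_m)\ne0$ almost surely for all $m$. Hence $\mathbb P(G)\to1$ as $D\to\infty$ and $\rho\to0$. Taking $N$ large in Proposition 3.2 gives Lipschitz memoryless policies whose strategies converge to $\pi$ in probability.

If policies converge locally uniformly to a continuous policy, their strategies converge on every path, by induction over dates. Mollification, which preserves values in $\mathcal P$, therefore gives smooth policies. Since $U$ is continuous and nonnegative, Fatou's lemma along an almost surely convergent subsequence gives $\sup_fV(\pi^f)\ge V(\pi)$. ∎

## D THE OPTIMAL STRATEGY

From now on Assumption 2.1 holds, and constants may depend on the quantities listed in Theorem 4.2. Put $g(p,R)=p^0+p\cdot e^R$, $J_M=1$, and
$$Q_m(x,p)=\mathbb E\big[g(p,x+\xi)^{1-\gamma}J_{m+1}(k+Kx+B(x+\xi))\big],\qquad J_m(x)=\max_{p\in\mathcal P}Q_m(x,p).$$

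**LEMMA D.1** The function $Q_m$ is smooth and has a unique maximizer $P_m(x)$. The map $P_m$ is $e^{C(1+b)}$-Lipschitz on $\{|x|\le b\}$. With $\pi_m^*=P_m(x_m)$, every strategy satisfies
$$\sum_m\mathbb E\big[U(Z_m)e^{-C(1+|x_m|)}|\pi_m-\pi_m^*|^2\big]\le V^*_{\Delta t}-V(\pi)\le\sum_m\mathbb E\big[U(Z_m)e^{C(1+|x_m|)}|\pi_m-\pi^*_m|\big].\tag{6}$$

*Proof.* The function $\log g$ is 1-Lipschitz in $R$, so $\log J_m$ is Lipschitz by backward induction. Since $B$ is invertible, we may take the argument of $J_{m+1}$ as the integration variable. Derivatives in $(x,p)$ then fall only on $g$ and the Gaussian density. As $e^{-|R|}\le g\le e^{|R|}$, the function $Q_m$ is smooth, and its derivatives up to order two are at most $e^{C(1+|x|)}$.

With $y=e^{x+\xi}-1$,
$$-\nabla_p^2Q_m=\gamma(1-\gamma)\,\mathbb E\big[g^{-1-\gamma}J_{m+1}\,yy^\top\big]\succeq e^{-C(1+|x|)}I,$$
as one sees by restricting to $|\xi|\le1$. Strong concavity gives uniqueness. Adding the first-order optimality inequalities at two points gives the Lipschitz bound. Finally, telescoping yields
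$$U(z_0)J_0(x_0)-V(\pi)=\sum_m\mathbb E\big[U(Z_m)\big(J_m(x_m)-Q_m(x_m,\pi_m)\big)\big],$$
which proves the optimality of $\pi^*$ and (6). ∎

**LEMMA D.2** Each $P_m$ equals $0$ on some nonempty open set, and equals the first basis vector $\mathbf e_1$ on another. On the open set $\Omega_m=\{x:P_m(x)\in\operatorname{int}\mathcal P\}$, the log-odds map $\chi_m=\log(P_m/P_m^0)$ is smooth. For every $d\times d$ matrix $A$, there is $x\in\Omega_m$ at which $\nabla\chi_m(x)-A$ is invertible.

*Proof.* With $W=g^{-\gamma}J_{m+1}$ evaluated as in $Q_m$,
$$\partial_{p^i}Q_m=(1-\gamma)\,\mathbb E[W]\,\big(e^{x^i+\beta^i(x,p)}-1\big),\qquad \beta^i=\log\frac{\mathbb E[We^{\xi^i}]}{\mathbb E[W]}.$$
The function $\log W$ is Lipschitz in $\xi$, uniformly in $(x,p)$. So the continuous map $\beta$ is bounded, say $|\beta^i|\le b_0$. If all $x^i<-b_0$, then $P_m=0$. If $x^1>b_0$ and the other coordinates are below $-b_0$, then $P_m=\mathbf e_1$. Smoothness on $\Omega_m$ follows from the implicit function theorem.

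Given $u\in\mathbb R^d$, let $p(x)\in\operatorname{int}\mathcal P$ have log-odds $u+Ax$. Brouwer's theorem gives $x\in[-b_0,b_0]^d$ with $x=-\beta(x,p(x))$. The gradient in $p$ vanishes there, so $P_m(x)=p(x)$. Thus $x\mapsto\chi_m(x)-Ax$ maps $\Omega_m$ onto $\mathbb R^d$. By Sard's theorem it has a regular point. ∎

## E PROOFS OF THEOREM 4.2 AND COROLLARY 4.3

### E.1 DEFINITIONS

Put $w_j=k+Kx_j-B\log S_j$. Then $x_{j+1}=w_j+B\log S_{j+1}$, so $w_j$ is what the filter must carry past date $j$.

For the lower bound, fix $n=M-1$ and $m=n-r-1\ge4$. The last decision sees $S_{m+1},\dots,S_n$ but not the *history* $H=(S_1,\dots,S_m)$. Write $w=w_m$. Two histories $H,H'$ followed by the same prices satisfy
$$x_n-x_n'=K^r(w-w').\tag{7}$$

We identify an affine function on $\mathbb R^d$ with its coefficient vector in $\mathbb R^{d+1}$. Let $Z^*_j$ and $\ell^*_j$ belong to the optimal strategy, and put $\zeta(H)=(\ell_m^*,w)\in\mathbb R^{2d+1}$.

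### E.2 LEMMAS

**LEMMA E.1** There are closed balls $\mathcal B_1,\dots,\mathcal B_n\subset(0,\infty)^d$, and a bounded open neighborhood $\mathcal H^+$ of $\mathcal H=\mathcal B_1\times\dots\times\mathcal B_m$, such that:

1. On $\mathcal H^+$, $\pi^*_{m-1}=0$ and $|\pi^*_m|\ge c$.
2. For Borel sets $A$, $\operatorname{Leb}\{H\in\mathcal H^+:\zeta(H)\in A\}\le C\operatorname{Leb}(A)$. On $\mathcal H^+$, the map $\zeta$ is Lipschitz and $S_m$ is a Lipschitz function of $\zeta$.
3. For paths in $\prod_j\mathcal B_j$, $|P_n(x_n)-P_n(x_n')|\ge c|x_n-x_n'|$.

*Proof.* Since $R_j=B^{-1}(x_j-k-Kx_{j-1})$, the variables $x_1,\dots,x_n$ are global smooth coordinates on price paths. Use Lemma D.2 to choose a base point as follows:

- for $1\le j<m$, $P_j$ is constant near $x_j$, equal to $\mathbf e_1$ if $j=m-3$ and to $0$ otherwise;
- $\nabla\chi_m(x_m)-B^{-1}K$ is invertible;
- $\nabla\chi_n(x_n)$ is invertible.

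Properties 1 and 3 hold near this point.

Near it, $Z_m^*=Z^*_{m-3}\exp(R^1_{m-2})$ is a smooth function of $x_1,\dots,x_{m-2}$, with nonzero derivative in $x_{m-2}$. Also $\partial\log S_m/\partial x_{m-1}=B^{-1}(I-K)$ is invertible. Varying $x_m$, then $x_{m-2}$, then $x_{m-1}$ shows that $H\mapsto(x_m,Z_m^*,S_m)$ is a submersion.

The coefficients of $\ell^*_m$ are $h^*=Z^*_mP_m/S_m$ and $c^*=Z_m^*P_m^0$. Therefore
$$\log(h^*/c^*)-B^{-1}(w-k)=\chi_m(x_m)-B^{-1}Kx_m .$$
So $\zeta$ locally determines $x_m$ smoothly. Then $w$ determines $S_m$, and $c^*$ determines $Z_m^*$. Hence $(x_m,Z_m^*,S_m)\mapsto\zeta$ is a local diffeomorphism, and $H\mapsto\zeta$ is a submersion. Property 2 follows on a small enough neighborhood. ∎

Take $\eta_0=\frac12\mathbb P\big((S_1,\dots,S_n)\in\prod_j\mathcal B_j\big)$, and let $f$ be a policy that $(\varepsilon,\eta_0)$-tracks. By independence, we may fix a feature path for which the tracking probability is still at least $1-\eta_0$. The strategy is now a function of prices alone.

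Let $\Gamma\subset\prod_j\mathcal B_j$ be the set of paths on which all weights are within $\varepsilon$ of optimal. The price density is bounded on this product, so $\operatorname{Leb}(\Gamma)\ge c$. Let $\mathcal T\subset\mathcal H$ be the set of histories on which the weights up to date $m$ are within $\varepsilon$ of optimal.

On $\prod_j\mathcal B_j$, all $Z_j$ and $\ell_j$ are bounded uniformly in $f$. For small $\varepsilon$, the wealth recursion gives
$$|\ell_m-\ell_m^*|\le C\varepsilon,\qquad |h_{m-1}|\le C\varepsilon,\qquad|h_m|\ge c\qquad\text{on }\mathcal T.\tag{8}$$
Partition $\mathbb R^d$ into cubes of side $\varepsilon$. Write $H\sim H'$ if $H,H'\in\mathcal T$ and $w,w'$ lie in the same cube.

The next lemma shows that self-financing prevents the chosen hyperplanes from clustering, even at scales far below $\varepsilon$.

**LEMMA E.2** For small $\varepsilon$, every $H'\in\mathcal T$ and every $\theta>0$,
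$$\operatorname{Leb}\{H\sim H':|\ell_m-\ell_m'|\le\theta\}\le C\,\theta\,\varepsilon^d\max(\varepsilon,\theta)^d .$$

*Proof.* If $\theta\ge\varepsilon$, then (8) confines $\zeta(H)$ to a set of volume $C\theta^{d+1}\varepsilon^d$, and Lemma E.1 applies.

Let $\theta<\varepsilon$. The histories in question have $|\zeta-\zeta'|\le C\varepsilon$. Let $\mathcal A$ be the projection of $\{H\in\mathcal H:|\zeta-\zeta'|\le C\varepsilon\}$ onto $(S_1,\dots,S_{m-1})$. Over each point of $\mathcal A$, the larger set $\{H\in\mathcal H^+:|\zeta-\zeta'|\le C'\varepsilon\}$ contains a ball of radius $\varepsilon$ in $S_m$. That set has volume at most $C\varepsilon^{2d+1}$, so $\operatorname{Leb}(\mathcal A)\le C\varepsilon^{d+1}$.

Now fix $(S_1,\dots,S_{m-1})$, which fixes $\ell_{m-1}$. By (2), any $S_m$ that contributes satisfies
$$|(\ell_{m-1}-\ell_m')(S_m)|=|(\ell_m-\ell'_m)(S_m)|\le C\theta .$$
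By (8), the gradient of $\ell_{m-1}-\ell'_m$ has length at least $c$. Thus $S_m$ lies in a slab of width $C\theta$. By Lemma E.1, it also lies within $C\varepsilon$ of $S_m'$. The fiber therefore has volume at most $C\theta\varepsilon^{d-1}$. Integrating over $\mathcal A$ finishes the proof. ∎

For $m<j\le n$, let $I_j(\theta)$ be the Lebesgue measure of the tuples $(H,H',S_{m+1},\dots,S_j)$ with $H\sim H'$, $S_i\in\mathcal B_i$, and $|Z_j-Z_j'|\le\theta$. Both histories are continued with the same prices.

**LEMMA E.3** For $0<\delta\le\frac14$ and $\Lambda=\log(1/\delta)$,
$$I_n(\delta)\le C\delta\,\Lambda^r\big(\varepsilon^d+\varepsilon^{2d}\Lambda\big).$$

*Proof.* For any affine function $\ell$,
$$\operatorname{Leb}\{s\in\mathcal B_j:|\ell(s)|\le\delta\}\le\frac{C\delta}{\delta+|\ell|}.\tag{9}$$
Indeed, the set has volume at most $C\min(1,\delta/|\nabla\ell|)$, and it is empty unless $|\ell|\le C(\delta+|\nabla\ell|)$.

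In the sums below, $\theta$ runs over $\delta,2\delta,4\delta,\dots$ up to a large constant, so there are at most $C\Lambda$ terms. Apply (9) to $\ell_m-\ell'_m$ and use Lemma E.2:
$$I_{m+1}(\delta)\le C\sum_\theta\frac\delta\theta\,\theta\varepsilon^d\max(\varepsilon,\theta)^d\le C\delta\big(\varepsilon^d+\varepsilon^{2d}\Lambda\big).$$

Next, $I_j(\theta)\le5(\theta/\delta)I_j(\delta)$ for $\theta\ge\delta$. To see this, fix the cube of $w$ and the prices $S_{m+1},\dots,S_j$. Let $b_i$ be the measure of the corresponding histories in $\mathcal T$ with $Z_j\in[i\delta,(i+1)\delta)$. Then
$$\sum_{|i-i'|\le\theta/\delta+1}b_ib_{i'}\le(2\theta/\delta+3)\sum_ib_i^2 .$$
Summing over cubes and integrating over prices proves the claim.

For $m<j<n$, the two paths share $S_j$, so (2) gives $|Z_j-Z_j'|\le C|\ell_j-\ell'_j|$. Integrating over $S_{j+1}$ by (9) yields
$$I_{j+1}(\delta)\le C\sum_\theta\frac\delta\theta I_j(\theta)\le C\Lambda I_j(\delta).$$
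Apply this inequality $r$ times. ∎

### E.3 PROOF OF THE LOWER BOUND

Put $\delta=\varepsilon/\max(L,2)$. Fix the window $s=(S_{m+1},\dots,S_n)$, and let $\Gamma_s\subset\mathcal T$ be the corresponding section of $\Gamma$.

If two histories in $\Gamma_s$ have $|Z_n-Z_n'|\le\delta$, their last decisions differ by at most $\varepsilon$. Their optimal decisions then differ by at most $3\varepsilon$. Lemma E.1 and (7) give $|w-w'|\le C\varepsilon$.

Classify the histories in $\Gamma_s$ by the cube containing $w$ and the interval $[i\delta,(i+1)\delta)$ containing $Z_n$. Each interval occurs with at most $C$ cubes, so at most $C/\delta$ classes are nonempty. Two applications of Cauchy–Schwarz give
$$I_n(\delta)\ge c\delta\int\operatorname{Leb}(\Gamma_s)^2\,ds\ge c\delta .$$
By Lemma E.3,
$$\varepsilon^d\Lambda^r+\varepsilon^{2d}\Lambda^{r+1}\ge c .$$
For $r=0$ and small $\varepsilon$, this forces $\Lambda\ge c\varepsilon^{-2d}$. For $r\ge1$, it forces $\Lambda\ge c\min(\varepsilon^{-d/r},\varepsilon^{-2d/(r+1)})=c\varepsilon^{-d/r}$. Since $\Lambda=\log\max(L,2)+\log(1/\varepsilon)$, Part 1 of Theorem 4.2 follows for small $\varepsilon_0$. ∎

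### E.4 PROOF OF THE UPPER BOUND

Let $D\ge4$ and $\varepsilon'=\varepsilon D^{-C_1}$. Write $[\log S_j]$ for the nearest point of $\log S_0+\varepsilon'\mathbb Z^d$. This rounding defines the cells. Put $q_{-1}=x_0-B\log S_0$, and let $\mathcal M$ consist of the points of $q_{-1}+\varepsilon'\mathbb Z^d$ with norm at most $C\log D$. Then $|\mathcal M|\le D^C\varepsilon^{-d}$.

The controller computes
$$\hat x_j=q_{j-1}+B[\log S_j],\qquad p_j=P_j(\hat x_j),$$
and takes $q_j$ to be the point of $\mathcal M$ nearest to $k+K\hat x_j-B[\log S_j]$. When prices stay in $[1/D,D]$, we have $|x_j|+|w_j|\le C\log D$, and induction gives $|\hat x_j-x_j|\le C\varepsilon'$. By Lemma D.1, $|p_j-\pi_j^*|\le\varepsilon/2$ once $C_1$ is large.

Take $\mathbf e=\mathbf e_1$ and $\rho=\varepsilon'/(2D^2)$. Three estimates bound $\mathbb P(G^c)$.

- Prices leave $[1/D,D]$ with probability at most $C/D$, by Gaussian tails.
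- A log price lies within $\varepsilon'/D$ of a cell boundary with probability at most $C/D$.
- If $|S^1_{j+1}-S_j^1|<1/D$, then $S_j^1<D^{-1/2}$ or $|e^{R^1_{j+1}}-1|<D^{-1/2}$. This has probability at most $CD^{-1/2}$.

So $\mathbb P(G^c)\le\eta/2$ for $D=C\eta^{-2}$. Apply Proposition 3.2 with accuracy $\varepsilon/2$ and $N=\lceil D^{C_2}\varepsilon^{-\alpha_r}\rceil$. For large $C_2$, the bound (3) is at most $\eta/2$, and $\log L\le\eta^{-C}\varepsilon^{-\alpha_r}$. ∎

**REMARK E.4** Suppose that the previous weights are also an input, as in Jiang et al. (2017), and fix $\eta$. Round $\bar p_j$ to a grid of mesh $c\varepsilon$. Near each grid point, assign the $O(\varepsilon^{-d})$ states in $\mathcal M$ to distinct portfolios, all separated by $c'\varepsilon^2$. The next decision reads $q_j$ directly from these weights. The extension step of Appendix B.2 then gives a tracking policy with Lipschitz constant $O(\varepsilon^{-2})$.

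### E.5 PROOF OF COROLLARY 4.3

Choose a compact set of positive price paths with probability at least $1-\eta_0/2$. On this set, $U(Z_j)\ge c$ and $|x_j|\le C$ for every strategy. By (6) and Markov's inequality,
$$\mathbb P\big(\max_j|\pi^f_j-\pi_j^*|>\varepsilon\big)\le\frac{\eta_0}2+\frac{C\,(V^*_{\Delta t}-V(\pi^f))}{\varepsilon^2}.$$
Take $\varepsilon=c_1(\log L)^{-1/\alpha_r}$ with $c_1$ small. Part 1 of Theorem 4.2 shows that the left side exceeds $\eta_0$. This proves the lower bound.

For the upper bound, use Part 2 with $\eta=\varepsilon^2$, so that $\log L\le\varepsilon^{-C}$. The variables $U(Z_j)e^{C|x_j|}$ are bounded in $L^2$ uniformly over strategies. By (6) and Cauchy–Schwarz, the gap is at most $C(\varepsilon+\sqrt\eta)=2C\varepsilon$. This proves the claim for large $L$. The remaining values of $L$ are covered because $V^*_{\Delta t}<\infty$ and $V\ge0$. ∎
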